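# On the convergence of the error bound estimate for multi-step prediction models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terzi, Fagiano, Farina and Scattolini estimate the optimal worst-case error of a linear multi-step predictor by a linear program. Their main theorem states that, for a stable linear system with bounded input and a tight noise bound, the estimate converges from below as the data densely cover the possible regressor-output pairs. This note proves the theorem from one inequality. The proof needs no extremal pair, no minimizer and no bound on the parameters. It holds for any nonempty parameter set, provided the same set is used in the optimum and in the estimate.

## 1 Introduction

This note gives a short, self-contained proof of Theorem 1 of [1], a result that reappears in [2, 3, 4]. The prediction residual is a linear function of the regressor-output pair. Hence the part of the residual that dense data miss is at most a small fraction of the worst-case residual itself, and the theorem follows by rearranging this inequality. The device is classical, and section 3.3 compares the proof with earlier arguments.

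## 2 Problem formulation

The setting is that of [1]. A stable, strictly proper, discrete-time linear time invariant system of order $n$ has scalar input $u(k)$ and scalar output $z(k)$. The measured output is $y(k)=z(k)+d(k)$.

**Assumption 1** (Measurements). The input is known exactly, and $|d(k)|\le\bar d$ for all $k$. □

**Assumption 2** (Input bounds). All input values lie in a compact set $\mathbb U\subset\mathbb R$. □

Fix a horizon $p\ge1$ and a model order $o$, and put $m=2o-1+p$. A multi-step model predicts $z(k+p)$ by $\varphi_p(k)^T\theta$, where $\theta\in\mathbb R^m$ and

$$
\varphi_p(k)=\big[\,y(k),\dots,y(k-o+1),\ u(k-1),\dots,u(k-o+1),\ u(k),\dots,u(k+p-1)\,\big]^T .
$$

**Assumption 3** (Model order). The system is observable and reachable, and $o\ge n$. □

Let $\mathcal V_p\subset\mathbb R^{m+1}$ be the set of pairs $v=(\varphi,y)$ in which $\varphi$ belongs to a compact set of regressors of interest, and $y$ is any value of $y(k+p)$ that can accompany $\varphi$. As in [1], all noise values allowed by Assumption 1 count as possible, so the bound $\bar d$ is tight. The $N_p$ measured pairs form a finite set $\tilde{\mathcal V}_p^{N_p}\subseteq\mathcal V_p$.

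**Assumption 4** (Data-set). For each $\beta>0$ there is $N_p<\infty$ with

$$
d_2\big(\mathcal V_p,\tilde{\mathcal V}_p^{N_p}\big)\doteq\sup_{v\in\mathcal V_p}\ \min_{\tilde v\in\tilde{\mathcal V}_p^{N_p}}\|v-\tilde v\|_2\le\beta .\qquad\square
$$

In particular $\mathcal V_p$ is bounded, since it lies within finite distance of a finite set.

**Problem 1.** Under Assumptions 1–4, show that the smallest error bound consistent with the data approaches, from below, the smallest error bound valid on all of $\mathcal V_p$. □

## 3 Convergence of the set membership estimate

### 3.1 Residual and optimal error bound

For $\theta\in\mathbb R^m$, define the residual and its worst-case magnitude:

$$
e_\theta(v)=y-\varphi^T\theta,\qquad M(\theta)=\sup_{v\in\mathcal V_p}|e_\theta(v)|<\infty. \tag{1}
$$

The map $v\mapsto e_\theta(v)$ is linear on $\mathbb R^{m+1}$. Let $\Omega\subseteq\mathbb R^m$ be a nonempty set of admissible parameters. The error bound of a model and the optimal error bound are

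$$
\bar\epsilon_p(\theta)=M(\theta)-\bar d,\qquad \bar\epsilon_p^0=\inf_{\theta\in\Omega}\bar\epsilon_p(\theta). \tag{2}
$$

The noise value $d(k+p)$ does not enter $\varphi_p(k)$. Thus $\mathcal V_p$ contains two pairs $(\varphi,z+\bar d)$ and $(\varphi,z-\bar d)$, whose residuals differ by $2\bar d$. Consequently

$$
\bar\epsilon_p(\theta)\ge0\qquad\text{for all }\theta. \tag{3}
$$

### 3.2 The estimate and its convergence

The data-based estimate of $\bar\epsilon_p^0$ is

$$
\underline\lambda_p=\inf_{\theta\in\Omega,\ \lambda\ge0}\lambda
\qquad\text{subject to}\qquad
|e_\theta(\tilde v)|\le\lambda+\bar d\quad\forall\,\tilde v\in\tilde{\mathcal V}_p^{N_p}. \tag{4}
$$

For compact $\Omega$ the infima in (2) and (4) are attained, and the next statement is Theorem 1 of [1].

**Theorem 1.** *Let Assumptions 1–4 hold, and let the same nonempty set $\Omega\subseteq\mathbb R^m$ be used in (2) and (4). Then:*

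1. *$\underline\lambda_p\le\bar\epsilon_p^0$ for every $N_p$;*
2. *for every $\rho\in(0,\bar\epsilon_p^0]$ there is $N_p<\infty$ such that $\underline\lambda_p\ge\bar\epsilon_p^0-\rho$.* □

**Proof.** See the appendix.

**Remark 1** (The parameter set). The linear program displayed in [1, (15)] omits the constraint $\theta\in\Omega$. The constraint is a standing convention there, is used in the proof, and is displayed in [2, (17)].

Theorem 1 also settles the program with $\theta$ left free. Taking $\Omega=\mathbb R^m$ shows that its value approaches the unconstrained optimum from below. If the compact set of [1] is large enough not to raise the optimum, both claims therefore hold for that program too. Otherwise claim 2 is false for it, for all small $\rho$.

**Remark 2** (Rate). Suppose $\mathcal V_p\ne\{0\}$. Let $b_1,\dots,b_r\in\mathcal V_p$ be a basis of the span of $\mathcal V_p$, and let $\sigma>0$ be the least singular value of $[b_1\cdots b_r]$. Since $\sum_j|c_j|\le(\sqrt r/\sigma)\|\sum_jc_jb_j\|_2$, the decomposition (7) in the appendix holds with $\eta=(\sqrt r/\sigma)\,d_2(\mathcal V_p,\tilde{\mathcal V}_p^{N_p})$. Hence

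$$
0\le\bar\epsilon_p^0-\underline\lambda_p\le\frac{\sqrt r}{\sigma}\,(\bar\epsilon_p^0+\bar d)\;d_2\big(\mathcal V_p,\tilde{\mathcal V}_p^{N_p}\big).
$$

The upper bound follows from (9) if $\eta\le1$, and from $\underline\lambda_p\ge0$ if $\eta>1$. It does not involve the radius of $\Omega$, for which [1] suggests values of order $10^{15}$.

### 3.3 Relation to earlier arguments

The proof in [1] starts from a single pair $v_0\in\mathcal V_p$ asserted to satisfy

$$
\bar\epsilon_p^0=\min_{\theta\in\Omega}|e_\theta(v_0)|-\bar d \tag{5}
$$

(equation (28) there). It then compares $v_0$ with its nearest sample through a chain of inequalities between minima over $\Omega$. The proof in [3] also reduces the problem to one pair. Section 4 shows that a pair satisfying (5) need not exist. The present proof keeps the comparison with a nearby sample from [1], but makes it for every pair at a fixed $\theta$.

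Mathematically, Theorem 1 concerns the discretization of a Chebyshev approximation problem, a subject treated by Rivlin and Cheney [5] and in [6, Chapter 3]. See [7] for general semi-infinite programs. The textbook route for unconstrained parameters has three steps:

1. Compare the norms of the approximating functions on the full set and on the grid.
2. Use that comparison to bound the discrete minimizers.
3. Estimate their residuals off the grid with moduli of continuity.

Here the output is treated as one more coordinate, so the norm comparison applies to the residual itself, and the second and third steps disappear. The comparison is not new. It is the absorption argument used to compute operator norms on nets [8, Section 4.4] and to construct norming meshes [9].

**Remark 3** (Bounded parameters). If $\Omega$ is bounded, there is also a routine repair of the proof in [1]. Put $L=\sup_{\theta\in\Omega}(1+\|\theta\|_2^2)^{1/2}$. For $(\theta,\lambda)$ feasible in (4) and $\|v-\tilde v\|_2\le\beta$, the Cauchy–Schwarz inequality gives

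$$
|e_\theta(v)|\le|e_\theta(\tilde v)|+|e_\theta(v-\tilde v)|\le\lambda+\bar d+L\beta .
$$

Thus $\bar\epsilon_p^0\le\underline\lambda_p+L\beta$, and $\beta=\rho/L$ proves claim 2. No advantage in length over this repair is claimed. The proof in the appendix uses one hypothesis fewer, and so also covers the program as printed in [1], for which $L=\infty$.

## 4 Example

Take $z(k+1)=\tfrac12z(k)+u(k)$ with $\mathbb U=[1,2]$, $\bar d=1$, $o=p=1$ and $\Omega=[-4,4]^2$. Then

$$
\mathcal V_1=\big\{(z+d_0,\ u,\ \tfrac12z+u+d_1):\ z\in[2,4],\ u\in[1,2],\ |d_0|,|d_1|\le1\big\}.
$$

Any point of this compact set can be approached by holding the input at $z/2$ for a long time and then applying $u$, $d_0$ and $d_1$. A concatenation of such experiments satisfies Assumption 4.

Maximizing the residual over $d_0,d_1$, and then comparing $z=2$ with $z=4$, gives

$$
\bar\epsilon_1(\theta)=\max_{z,u}\big|(\tfrac12-\theta_1)z+(1-\theta_2)u\big|+|\theta_1|\ \ge\ |\tfrac12-\theta_1|+|\theta_1|\ \ge\ \tfrac12 . \tag{6}
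$$

Equality holds at $\theta=(\tfrac12,1)$, so $\bar\epsilon_1^0=\tfrac12$.

On the other hand, every point of $\mathcal V_1$ has output $y\in[u,u+3]$, and is fitted exactly by $\theta=(0,y/u)\in\Omega$. The right-hand side of (5) is therefore $-1$ for every $v_0$. Identity (5) fails here, while Theorem 1 applies.

## 5 Conclusions

Under the assumptions of [1], convergence of the estimate from below follows from the linearity of the residual and the density of the data. Compactness of the parameter set is unnecessary, as long as the optimum and the estimate are taken over the same set.

## Appendix

### Proof of Theorem 1

*Proof of claim 1).* For each $\theta\in\Omega$, the pair $(\theta,\bar\epsilon_p(\theta))$ is feasible in (4), by (3) and $\tilde{\mathcal V}_p^{N_p}\subseteq\mathcal V_p$. Taking the infimum over $\theta$ gives $\underline\lambda_p\le\bar\epsilon_p^0$.

*Proof of claim 2).* Put $\eta=\rho/(\bar\epsilon_p^0+\bar d)\in(0,1]$, and choose $b_1,\dots,b_r\in\mathcal V_p$ forming a basis of the span of $\mathcal V_p$. Coordinates in this basis are continuous. So Assumption 4, with $\beta$ small enough, gives an $N_p$ for which every $v\in\mathcal V_p$ can be written as

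$$
v=\tilde v+\sum_{j=1}^r c_jb_j,\qquad \tilde v\in\tilde{\mathcal V}_p^{N_p},\qquad \sum_{j=1}^r|c_j|\le\eta. \tag{7}
$$

Let $(\theta,\lambda)$ be feasible in (4), so that $|e_\theta(\tilde v)|\le\lambda+\bar d$. Also $|e_\theta(b_j)|\le M(\theta)$, because $b_j\in\mathcal V_p$. Applying the linear map $e_\theta$ to (7) and taking the supremum over $v$ gives

$$
M(\theta)\le\lambda+\bar d+\eta\,M(\theta). \tag{8}
$$

Since $\bar\epsilon_p^0+\bar d\le M(\theta)<\infty$ and $\eta\le1$,

$$
\lambda+\bar d\ \ge\ (1-\eta)M(\theta)\ \ge\ (1-\eta)(\bar\epsilon_p^0+\bar d). \tag{9}
$$

The last term equals $\bar\epsilon_p^0+\bar d-\rho$. Taking the infimum over feasible pairs gives $\underline\lambda_p\ge\bar\epsilon_p^0-\rho$. ∎
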